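\documentclass[11pt]{article}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\large\bf Recovering the shape of a point cloud with four rectangles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Let $S$ be a compact planar set such that a ball of radius $\alpha$ rolls freely inside and outside it. Pateiro-L\'opez and Rodr\'iguez-Casal proved that the $r_n$-convex hull of $n$ random points of $S$ misses an expected area $O(r_n^{-1/3}n^{-2/3})$. We give a short and elementary proof of their theorem. Around a point of $S$ we place four congruent rectangles, one in each quadrant. One inequality shows that they lie in $S$, and another shows that every ball of radius $r_n$ covering the point contains one of them. The same construction serves near the boundary and far from it, and the theory of sets of positive reach is not needed. The proof gives explicit constants for every sample size and works in every dimension.

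\medskip
\noindent{\bf Keywords:} $\alpha$-convex hull; Set estimation; Distance in measure; Rolling condition; Unavoidable family.

\noindent{\bf AMS subject classifications:} Primary 60D05; secondary 62G20.

\section{Introduction}
The convex hull of $n$ uniform points in a smooth convex planar set misses an expected area of order $n^{-2/3}$, a result that goes back to R\'enyi and Sulanke \cite{RS}. For a support that is not convex, one can remove from the plane the empty balls of radius $r$, rather than the empty halfplanes. What remains is the $r$-convex hull of the sample. Rodr\'iguez-Casal \cite{RC} found almost sure rates for this estimator under a rolling condition. Pateiro-L\'opez and Rodr\'iguez-Casal \cite{PR} then proved that its expected distance in measure to the support is $O(r_n^{-1/3}n^{-2/3})$, and that this order is attained for a disc.

The proof in \cite{PR} attaches to each point $x$ of the support a finite family of sets, one of which must be empty if the estimator misses $x$. Most of the work goes into building these families. Points far from the boundary are handled with circular sectors. For points near the boundary, the possible centres of an empty ball are split into two regions. One of them is treated with sectors, and the other with Reuleaux triangles and the lens cut out by two circles. The resulting bound is integrated by means of Federer's Steiner formula for sets of positive reach \cite{Fed}. The theorem was extended to $\mathbb{R}^d$ in \cite{Pat} and \cite[Theorem 3]{APR}, with the same case distinctions and additional coverings by cones. We know of no other proof.

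We keep the reduction to a finite family, which is due to \cite{PR}, and replace the rest of the argument. Our family consists of four rectangles given by a single formula, and it is checked by expanding two squares. For the integration, an elementary volume comparison takes the place of Federer's formula.

The ingredients have antecedents. Empty quadrants are a classical tool for random convex hulls, see Bentley et al.\ \cite{BKST} and the elementary treatment by Har-Peled \cite{HP}. Our rectangles have the proportions of the Macbeath regions of a disc, and B\'ar\'any and Larman \cite{BL} used Macbeath regions to bound the probability that a random polytope misses a point. The volume comparison is a consequence of Kneser's inequality for parallel sets \cite{Kne,Sta}. We include a proof of it, for which we claim no novelty.

Section \ref{sec:tools} describes the setting. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

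\section{The estimator, the rolling condition and basic tools}\label{sec:tools}

\noindent{\it 2.1 The estimator}

\smallskip
We write $B(x,r)$ and $\mathring{B}(x,r)$ for the closed and open balls with centre $x$ and radius $r$, and $\mu$ for Lebesgue measure. The complement, closure, interior and boundary of $A$ are $A^c$, $\overline{A}$, $\operatorname{int}A$ and $\partial A$.

Let $\mathcal{X}_n=\{X_1,\ldots,X_n\}$ be an independent sample from a distribution $P_X$ with nonempty compact support $S\subset\mathbb{R}^2$. We assume that, for some $\delta>0$,
\begin{equation}\label{density}
P_X(C)\geq\delta\mu(C\cap S)\quad\text{for every Borel set } C.
\end{equation}
Given a nonrandom radius $r_n>0$, the $r_n$-convex hull of the sample is
\[
S_n=\Big(\bigcup\big\{\mathring{B}(y,r_n):\ \mathring{B}(y,r_n)\cap\mathcal{X}_n=\emptyset\big\}\Big)^c.
\]
Its error is the distance in measure $d_\mu(S,S_n)=\mu(S\setminus S_n)+\mu(S_n\setminus S)$.

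\bigskip
\noindent{\it 2.2 The rolling condition}

\smallskip
A ball of radius $\alpha>0$ rolls freely in a closed set $A$ if each point of $\partial A$ belongs to a closed ball of radius $\alpha$ contained in $A$. The shape restriction is the one in \cite{PR}:
\begin{itemize}
\item[(R)] Both $S$ and $\overline{S^c}$ admit a freely rolling ball of radius $\alpha$.
\end{itemize}
We use it only through the following well-known fact, see \cite{Wal,Pat}. For completeness it is proved in Section \ref{sec:proofs}.

\begin{lemma}\label{union}
Under {\rm (R)}, $S$ is a union of closed balls of radius $\alpha$, and $S^c$ is a union of open balls of radius $\alpha$.
\end{lemma}

Let $K=\{c:\ B(c,\alpha)\subset S\}$, a nonempty compact set. For each $x\in S$ choose any point $p(x)$ of $K$ nearest to $x$, and define the \emph{depth} of $x$ by
\[
\tau(x)=\alpha-\operatorname{dist}(x,K)=\alpha-\|x-p(x)\|.
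\]
The depth is continuous and, by Lemma \ref{union}, takes values in $[0,\alpha]$.

\bigskip
\noindent{\it 2.3 Tools: unavoidable families and Lipschitz maps}

\smallskip
For $x\in S$ and $r>0$ put
\[
q_{n,r}(x)=P\big(\exists\,y\in B(x,r):\ \mathring{B}(y,r)\cap\mathcal{X}_n=\emptyset\big).
\]
The condition defines a closed set of tuples $(x,X_1,\ldots,X_n)$, so $q_{n,r}$ is measurable. If $r_n\leq\alpha$, Lemma \ref{union} shows that $S^c$ is a union of open balls of radius $r_n$. Almost surely $\mathcal{X}_n\subset S$, and then $S_n\subset S$. By Fubini's theorem,
\begin{equation}\label{fubini}
\mathbb{E}(d_\mu(S,S_n))=\int_S P(x\notin S_n)\,\mu(dx)\leq\int_S q_{n,r_n}\,d\mu.
\end{equation}
The next notion is taken from \cite{PR}, with open balls in place of closed ones.

\begin{definition}
A finite family $\mathcal{U}$ of Borel sets is unavoidable for $(x,r)$ if every ball $\mathring{B}(y,r)$ with $\|y-x\|\leq r$ contains a member of $\mathcal{U}$.
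\end{definition}

For such a family, the union bound and (\ref{density}) give
\begin{equation}\label{unionbound}
q_{n,r}(x)\leq\sum_{U\in\mathcal{U}}(1-P_X(U))^n\leq\sum_{U\in\mathcal{U}}e^{-\delta n\mu(U\cap S)}.
\end{equation}

We also need one textbook fact. If $A\subset\mathbb{R}^d$ is any set and $g:A\to\mathbb{R}^d$ is $L$-Lipschitz, then outer Lebesgue measure satisfies
\begin{equation}\label{lip}
\mu^*(g(A))\leq L^d\mu^*(A).
\end{equation}
Indeed, $\mu^*$ is the $d$-dimensional Hausdorff measure, and $g$ multiplies diameters by at most $L$; see \cite[Chapter 2]{EG}.

\section{Main results}\label{sec:results}
The second assertion below is Theorem 1 of \cite{PR}. The first is a finite-sample form of it.

\begin{theorem}\label{main}
Let $S\subset\mathbb{R}^2$ be a nonempty compact set satisfying {\rm (R)}, let $P_X$ have support $S$ and satisfy {\rm (\ref{density})}, and let $0<r_n\leq\alpha$. Then, for every $n\geq1$,
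\begin{equation}\label{bound}
\mathbb{E}(d_\mu(S,S_n))\leq\mu(S)\left(\frac{46}{\alpha}\,r_n^{-1/3}(\delta n)^{-2/3}+4e^{-\delta nr_n^2/16}\right).
\end{equation}
In particular, if $nr_n^2/\log n\to\infty$, then
\[
\mathbb{E}(d_\mu(S,S_n))=O\big(r_n^{-1/3}n^{-2/3}\big).
\]
\end{theorem}

\begin{remark}
The rate is optimal, by \cite[Theorem 2]{PR}. The balls outside $S$ serve only to ensure that $S_n\subset S$. Our proof bounds $\mathbb{E}(\mu(S\setminus S_n))$ by the right-hand side of {\rm (\ref{bound})} for every compact $S$ that is a union of closed balls of radius $\alpha$, even if its boundary has inward corners or cusps.
\end{remark}

Everything in Section \ref{sec:tools} makes sense in $\mathbb{R}^d$. With $2^d$ boxes in place of four rectangles, the same proof recovers the rate of \cite{Pat,APR}.

\begin{theorem}\label{dim}
Let $d\geq2$. Under the assumptions of Theorem \ref{main}, with $S\subset\mathbb{R}^d$,
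\[
\mathbb{E}(d_\mu(S,S_n))\leq 2^d\mu(S)\left(\frac{4d^3}{\alpha}\,r_n^{-\frac{d-1}{d+1}}(\delta n)^{-\frac{2}{d+1}}+e^{-\delta nr_n^d/(2d)^d}\right).
\]
If $nr_n^d/\log n\to\infty$, this is $O\big(r_n^{-(d-1)/(d+1)}n^{-2/(d+1)}\big)$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Write $r=r_n$. Proposition \ref{rect} provides the unavoidable family, and Proposition \ref{layer} shows that the points of small depth occupy little area.

\begin{proposition}\label{rect}
Let $x\in S$ and $0<t\leq\min(\tau(x),r)$. There are four rectangles contained in $S$, each of area $r^{1/2}t^{3/2}/16$, which form an unavoidable family for $(x,r)$.
\end{proposition}

\begin{proof}
Take orthonormal coordinates in which $x=0$ and $c=p(x)$ lies on the second axis. The set
\[
R=\left\{z:\ \frac{\sqrt{rt}}{4}<|z_1|<\frac{\sqrt{rt}}{2},\quad \frac t4<|z_2|<\frac t2\right\}
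\]
consists of four rectangles of the stated area, one in each quadrant; see Figure \ref{fig}. Since $t\leq r$, every $z\in R$ satisfies $\|z\|^2<rt/2$ and $|z_1|,|z_2|>t/4$.

We have $\|c\|\leq\alpha-t$ and $r\leq\alpha$. Hence, for $z\in R$,
\begin{equation}\label{first}
\|z-c\|^2\leq\|z\|^2+2|z_2|\,\|c\|+\|c\|^2\leq\alpha t+t(\alpha-t)+(\alpha-t)^2=\alpha^2.
\end{equation}
Thus $R\subset B(c,\alpha)\subset S$.

Now let $\|y\|\leq r$, and take the rectangle lying in a closed quadrant that contains $y$. Its points satisfy $\langle z,y\rangle=|z_1||y_1|+|z_2||y_2|\geq t\|y\|/4$. Therefore
\begin{equation}\label{second}
\|z-y\|^2<\frac t2\,(r-\|y\|)+\|y\|^2\leq(r+\|y\|)(r-\|y\|)+\|y\|^2=r^2,
\end{equation}
and this rectangle is contained in $\mathring{B}(y,r)$.
\end{proof}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=0.85]
\draw[thin,gray] (-2.8,0)--(3.4,0);
\draw[thin,gray] (0,-3.7)--(0,3.8);
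\draw (0,1.2) circle (2.4);
\draw[dashed] (1.2,-1.6) circle (2);
\draw[fill=gray!25] (0.387,0.3) rectangle (0.775,0.6);
\draw[fill=gray!25] (-0.387,0.3) rectangle (-0.775,0.6);
\draw[fill=gray!25] (-0.387,-0.3) rectangle (-0.775,-0.6);
\draw[fill=black!70] (0.387,-0.3) rectangle (0.775,-0.6);
\fill (0,0) circle (1.3pt);
\node at (-0.17,0.16) {\scriptsize $x$};
\fill (0,1.2) circle (1.3pt) node[right] {\scriptsize $c$};
\fill (1.2,-1.6) circle (1.3pt) node[right] {\scriptsize $y$};
\node at (-3.1,3) {\scriptsize $B(c,\alpha)\subset S$};
\node at (3.7,-2.7) {\scriptsize $\mathring{B}(y,r)$};
\end{tikzpicture}
\caption{\textit{The four rectangles lie in $B(c,\alpha)$. The one in the quadrant of $y$ also lies in $\mathring{B}(y,r)$.}}
\label{fig}
\end{figure}

\begin{proposition}\label{layer}
For every $t>0$, $\ \mu\{x\in S:\ \tau(x)<t\}\leq 2t\mu(S)/\alpha$.
\end{proposition}

\begin{proof}
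We may assume $t<\alpha$. Put $\lambda=1-t/\alpha$, and move each $x\in S$ towards $K$ by setting
\[
f(x)=\lambda x+(1-\lambda)p(x).
\]
Then $\|f(x)-p(x)\|\leq\lambda\alpha=\alpha-t$, so $f(x)$ is a point of $S$ of depth at least $t$. For $x,x'\in S$, the choice of $p$ gives
\[
\|x-p(x)\|^2+\|x'-p(x')\|^2\leq\|x-p(x')\|^2+\|x'-p(x)\|^2,
\]
that is, $\langle p(x)-p(x'),x-x'\rangle\geq0$. Hence $\langle f(x)-f(x'),x-x'\rangle\geq\lambda\|x-x'\|^2$, and so $\|f(x)-f(x')\|\geq\lambda\|x-x'\|$. Thus $f$ has a $\lambda^{-1}$-Lipschitz inverse from $f(S)$ onto $S$. By (\ref{lip}),
\[
\mu\{x\in S:\ \tau(x)\geq t\}\geq\mu^*(f(S))\geq\lambda^2\mu(S)\geq(1-2t/\alpha)\mu(S).\qedhere
\]
\end{proof}

It remains to integrate. Let $\varepsilon=16^{2/3}r^{-1/3}(\delta n)^{-2/3}$. Proposition \ref{rect} with $t=\min(\tau(x),r)$, together with (\ref{unionbound}), gives
\[
q_{n,r}(x)\leq4e^{-\delta nr^{1/2}t^{3/2}/16}\leq4e^{-(\tau(x)/\varepsilon)^{3/2}}+4e^{-\delta nr^2/16}.
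\]
This also holds, trivially, when $\tau(x)=0$. Writing $e^{-u}=\int_u^\infty e^{-v}\,dv$ and using Fubini's theorem and Proposition \ref{layer}, we get
\[
\int_Se^{-(\tau/\varepsilon)^{3/2}}d\mu
=\int_0^\infty\mu\{x\in S:\ \tau(x)<\varepsilon v^{2/3}\}\,e^{-v}\,dv
\leq\frac{2\varepsilon\mu(S)}{\alpha}\,\Gamma(5/3).
\]
Since $8\cdot16^{2/3}\,\Gamma(5/3)<46$, inequality (\ref{bound}) follows from (\ref{fubini}). Finally, if $nr_n^2/\log n\to\infty$, then $e^{-\delta nr_n^2/16}\leq n^{-1}\leq\alpha^{1/3}r_n^{-1/3}n^{-2/3}$ for all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}]
In Proposition \ref{rect}, put $c$ on the last axis and take
\[
R=\left\{z:\ \frac{\sqrt{rt}}{2d}<|z_i|<\frac{\sqrt{rt}}{d}\ \text{ for } i<d,\quad \frac{t}{2d}<|z_d|<\frac td\right\}.
\]
This set consists of $2^d$ boxes, one in each orthant, of volume $(2d)^{-d}r^{(d-1)/2}t^{(d+1)/2}$. Its points satisfy $\|z\|^2<rt/d$ and $|z_i|>t/(2d)$ for all $i$. So (\ref{first}) holds with $z_d$ in place of $z_2$, and (\ref{second}) holds with $t/d$ in place of $t/2$. Proposition \ref{layer} holds with the bound $d\,t\mu(S)/\alpha$, because $\lambda^d\geq1-d\,t/\alpha$. With
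\[
\varepsilon=(2d)^{\frac{2d}{d+1}}r^{-\frac{d-1}{d+1}}(\delta n)^{-\frac{2}{d+1}}
\]
and the exponent $(d+1)/2$ in place of $3/2$, the same integration yields
\[
\int_Sq_{n,r}\,d\mu\leq2^d\mu(S)\left(\frac{d\,\varepsilon}{\alpha}\,\Gamma\Big(1+\frac{2}{d+1}\Big)+e^{-\delta nr^d/(2d)^d}\right).
\]
The stated bound follows from (\ref{fubini}), since $\Gamma\leq1$ on $[1,2]$ and $(2d)^{2d/(d+1)}\leq4d^2$. If $nr_n^d/\log n\to\infty$, the exponential is eventually at most $1/n$ and is absorbed as before.
\end{proof}

\begin{proof}[Proof of Lemma \ref{union}]
The argument is valid in any dimension. Since a ball rolls freely in $S$, this set is the closure of its interior. Hence $\overline{S^c}$ has interior $S^c$ and boundary $\partial S$. By (R), each $s\in\partial S$ is then a common boundary point of two open balls of radius $\alpha$, one contained in $\operatorname{int}S$ and the other in $S^c$.

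The points of $\partial S$ are covered by (R) itself. So let $G$ be either $\operatorname{int}S$ or $S^c$, and let $x\in G$. It suffices to find an open ball of radius $\alpha$ in $G$ that contains $x$. Let $s$ be a point of $\partial S$ nearest to $x$ and put $\rho=\|x-s\|$, so that $\mathring{B}(x,\rho)\subset G$. If $\rho\geq\alpha$, take $\mathring{B}(x,\alpha)$. Otherwise, let $D\subset G$ and $D'\subset G^c$ be the two balls at $s$. Both $D$ and $\mathring{B}(x,\rho)$ are disjoint from $D'$ and have $s$ on their boundary, so both are externally tangent to $D'$ at $s$. They are therefore nested, and $x\in\mathring{B}(x,\rho)\subset D$.
\end{proof}

\end{document}
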